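# Procrastinating with Less Effort: An Elementary Analysis of Anytime, Adaptive Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm configuration procedure searches for parameter settings that make a solver fast on average. Kleinberg, Leyton-Brown, Lucier and Graham (2019) proposed such a procedure, Structured Procrastination with Confidence (SPC). Their main theorem says that SPC finds a near-optimal configuration within a time budget to which clearly bad configurations contribute little. We give a simpler proof. It rests on a deterministic inequality that bounds SPC's nonlinear, censored confidence bound from below by an ordinary sample mean. The only probabilistic tools are the inequalities of Chernoff and Markov. The proof also gives a failure probability that is polynomially small in the number of iterations, uniformly over problems and termination times.

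## 1 Introduction

The speed of a heuristic solver often depends heavily on its parameters. Tools such as ParamILS (Hutter et al., 2009) and SMAC (Hutter et al., 2011) tune these parameters automatically for a given distribution of inputs. Worst-case guarantees for this task began with Structured Procrastination (Kleinberg et al., 2017), which is *anytime*: the user need not fix an accuracy in advance. LeapsAndBounds and CapsAndRuns (Weisz et al., 2018, 2019) do need a target accuracy, but they are *adaptive*, finishing sooner on easy problems. SPC (Kleinberg et al., 2019) has both properties. This paper gives a more direct explanation of why it works.

### 1.1 The Original Analysis of SPC

The only earlier proof of SPC's guarantee that we know is the original one (Kleinberg et al., 2019, Theorem 3.4). It validates the confidence bound through an empirical process inequality of Wellner (1978). To dismiss a bad configuration, it then needs three things to hold together:

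- the timeout has grown large enough;
- the relevant part of the empirical tail has not been rounded to zero;
- a nonlinear function of the empirical distribution is concentrated.

Two steps of that proof also need repair. Its Lemmas 3.5 and 3.6 are stated for all iterations, but fail when few instances are active, because the confidence bound is then zero. Its Lemma 3.7 bounds expectations, which the final counting argument uses as high-probability bounds.

### 1.2 Our Contributions

We observe that the function SPC uses to shrink tail probabilities lies above a straight line. Integrating this line gives Lemma 3.3, in which censoring, rounding and nonlinearity together cost one error term. We never have to show that the timeout becomes large. A single Chernoff bound then dismisses a bad configuration, and the same lemma controls the time spent on each configuration. A union bound over binomial tails replaces Wellner's inequality.

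We keep four ideas from the original analysis and prove each where it is used: capping at a quantile, summing doubled timeouts, noticing that a full queue is not rounded to zero, and counting active instances at the end. The last proof has one additional step. It shows that the earliest iterations are harmless, which is needed for a failure probability polynomially small in the total number of iterations.

### 1.3 Other Related Work

Comparing the index of the selected arm with the optimal mean is the standard way to analyze optimistic bandit algorithms (Auer et al., 2002). Our treatment of early iterations adapts an idea from the analysis of the most-played-arm rule by Bubeck et al. (2011): an arm that was played often must have been played late, when the confidence bounds were reliable. Audibert et al. (2009) showed that unlucky starts give such algorithms polynomial tails. Gat (2008) validates lower confidence bounds for nonnegative variables through order statistics, as we do in Lemma 3.1.

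Later configuration procedures handle infinite pools (Weisz et al., 2020) or maximize a bounded utility (Graham et al., 2023; Graham and Leyton-Brown, 2024). The last of these papers argues deterministically on a single good event, as we do. These results concern other algorithms and do not imply the guarantee for SPC.

## 2 Model

There is a set $N$ of $n$ configurations and a distribution $\Gamma$ over instances. Configuration $i$ takes finite time $R(i,j)\ge\kappa_0>0$ on instance $j$. Write

$$R(i)=\mathrm E_{j\sim\Gamma}[R(i,j)],\qquad R_\theta(i)=\mathrm E_{j\sim\Gamma}[\min\{R(i,j),\theta\}].$$

Let $i^*$ minimize $R(i)$, and put $\mathrm{OPT}=R(i^*)<\infty$. As in the original analysis, $R(i)$ is the mean of the runtime itself, so a global cap, if there is one, is absorbed into $R(i,j)$.

**Definition 2.1.** Configuration $i$ is *$(\varepsilon,\delta)$-optimal* if some $\theta$ satisfies both $R_\theta(i)\le(1+\varepsilon)\mathrm{OPT}$ and $\Pr_j(R(i,j)>\theta)\le\delta$. If no $\theta$ does, it is *$(\varepsilon,\delta)$-suboptimal*.

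All accuracy parameters lie in the range $0<\varepsilon\le1$, $0<\delta<1$. The original proof also uses $\varepsilon\le1$, and Appendix B shows that some such bound is necessary. We write $\log$ for $\log_2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

We use two standard Chernoff bounds (see McDiarmid, 1998). If $Z$ is a sum of independent $[0,1]$-valued variables, $\mu\ge\mathrm EZ$ and $0<\gamma\le1$, then

$$\Pr\big(Z\ge(1+\gamma)\mu\big)\le e^{-\gamma^2\mu/(2+\gamma)},\qquad \Pr\big(Z\le(1-\gamma)\mathrm EZ\big)\le e^{-\gamma^2\mathrm EZ/2}.\tag{1}$$

## 3 Structured Procrastination with Confidence

This section recalls the algorithm and states the results. Full proofs are in Appendix A.

### 3.1 Description of the algorithm

Each configuration $i$ has a *tester*, which reads i.i.d. instances $j_1,j_2,\ldots$ from $\Gamma$. When $i$ is understood, we write $X_\ell=R(i,j_\ell)$. A tester keeps a count $r$ of *active* instances, a timeout $\theta$, a queue $Q$ of *pending* instances, and a capacity $q$. Initially $r=0$, $\theta=\kappa_0$, $q=1$, and $Q$ is empty.

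In iteration $s=1,2,\ldots$, SPC selects a tester with the smallest lower confidence bound $L$, defined below. That tester takes the following step.

1. If $|Q|<q$, increase $r$ by one and set $\ell:=r$. Otherwise remove the head $(\ell,\theta')$ of $Q$ and set $\theta:=\theta'$.
2. Run instance $j_\ell$ with timeout $\theta$ and record $Y_\ell:=\min\{X_\ell,\theta\}$. If the run times out, append $(\ell,2\theta)$ to $Q$.
3. Set $q:=\lceil25\log(s\log r)\rceil$, or $q:=25$ if $r=1$.

When stopped, SPC returns a configuration with the most active instances. All ties may be broken arbitrarily.

To define $L$ in iteration $s$, take an integer $1\le h\le r$ and put $k=\lfloor\log(r/h)\rfloor$ and $k^+=\max\{k,1\}$. Let

$$\eta_h=\sqrt{\frac{9\cdot2^k\ln(k^+s)}{r}},\qquad b(h)=\begin{cases}h/(1+\eta_h)&\text{if }\eta_h\le1/2,\\0&\text{otherwise,}\end{cases}$$

and $b(0)=0$. Then

$$L=\frac1r\int_0^\infty b(M(x))\,dx,\qquad\text{where }M(x)=|\{\ell\le r:Y_\ell>x\}|,$$

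and $L=0$ if $r=0$.

This is Algorithm 1 and Equation (1) of Kleinberg et al. (2019), written with counts in place of frequencies. We have supplied values only where their formulas are undefined, namely at $r=0$, $r=1$ and $k=0$. Appendix B covers the slightly different conventions in their prose.

Since $r/(2h)<2^k\le r/h$ and $k^+\le r\le s$, we have

$$\frac{9\ln s}{2h}\le\eta_h^2\le\frac{9\ln(k^+s)}{h}\le\frac{18\ln s}{h}.\tag{2}$$

We also need three facts about a tester.

- **(F1)** By induction, the timeouts stored in $Q$ are in nondecreasing order and lie in $\{\theta,2\theta\}$. So a step either keeps $\theta$ or doubles it, and always $Y_\ell\le\min\{X_\ell,\theta\}$. Pending instances have $Y_\ell\ge\theta/2$, and the other active instances have $Y_\ell=X_\ell$.
- **(F2)** Since $q$ never decreases, $|Q|\le q$. During the first $t\ge2$ iterations, $q=O(\log t)$.
- **(F3)** The total time spent on instance $j_\ell$ is at most $3Y_\ell$. Indeed, the latest run took $Y_\ell$, and the earlier runs form a doubling sequence whose last term is at most $Y_\ell$.

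Finally, let $H_r(x)=|\{\ell\le r:X_\ell>x\}|$ be the uncensored version of $M(x)$. By (F1) and (F2),

$$H_r(x)-q\le M(x)\le H_r(x).\tag{3}$$

### 3.2 Validity of the lower confidence bound

**Lemma 3.1.** *Fix a configuration $i$ and an integer $m\ge2$. With probability $1-O(m^{-1/6})$, its tester has $L\le R(i)$ in every iteration $s\ge m$.*

Although $L$ depends on the whole empirical tail, that tail takes only $r$ nonzero values. For each value, there is just one deterministic point at which it must be compared with the true tail.

### 3.3 Running time analysis

Let $B(t,\varepsilon,\delta)=\varepsilon^{-2}\delta^{-1}\log t$.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $S$ be the set of $(\varepsilon,\delta)$-optimal configurations, and let each $i\notin S$ be $(\varepsilon_i,\delta_i)$-suboptimal, where $\varepsilon_i\ge\varepsilon$ and $\delta_i\ge\delta$. For every $t_0\ge2$, with probability $1-O(t_0^{-1/36})$, the following holds for all $t\ge t_0$ simultaneously. If the first $t$ iterations take time at least*

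$$C\cdot R(i^*)\Big(|S|\cdot B(t,\varepsilon,\delta)+\sum_{i\notin S}B(t,\varepsilon_i,\delta_i)\Big),$$

*then SPC, stopped after iteration $t$, returns a member of $S$.*

Taking $t_0=t$ gives the main theorem of Kleinberg et al. (2019), which asserts high probability in $t$ without specifying a rate. Their $B$ has $\log(t\log(1/\delta))$ in place of $\log t$. This is at least $\log t$ when $\delta\le1/2$. For larger $\delta$ it can be negative at small $t$, but it is at least $\frac12\log t$ once $t\ge(\log(1/\delta))^{-2}$.

The key to the proof is the following deterministic inequality.

**Lemma 3.3.** *Let $t\ge2$, $\phi>0$ and $0<\alpha<1$. In each of the first $t$ iterations, every tester satisfies*

$$rL\ \ge\ (1-\alpha)\sum_{\ell\le r}\min\{X_\ell,\phi\}-O\Big(\frac{\phi\log t}{\alpha}\Big).$$

The sum involves the true runtimes, and $\phi$ need not be related to the tester's timeout. We use the lemma twice. Taking $\phi$ to be a quantile of the runtime shows that a bad configuration cannot look good for long.

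**Lemma 3.4.** *Let $i$ be $(\varepsilon,\delta)$-suboptimal and $t\ge2$. With probability at least $1-t^{-2}$, whenever its tester has $L\le\mathrm{OPT}$ in one of the first $t$ iterations, it has $r=O(B(t,\varepsilon,\delta))$.*

Taking $\phi$ to be the current timeout bounds the time a tester has used. Write $r(s)$ and $L(s)$ for the count and confidence bound of the tester selected in iteration $s$, measured just before its step.

**Lemma 3.5.** *Let $t\ge2$, and suppose $i$ is selected at least once in the first $t$ iterations. Then for some iteration $s_i\le t$ in which $i$ is selected, the time spent on $i$ in the first $t$ iterations is*

$$O\Big(\kappa_0\log t+r(s_i)\,L(s_i)\,\frac{\log t}{\log(2s_i)}\Big).$$

These lemmas explain the theorem. Apart from the earliest iterations, $L(s)\le\mathrm{OPT}$, so each active instance costs $O(\mathrm{OPT})$ time. A bad configuration has few active instances. If SPC returns a bad configuration, then no configuration has more active instances than that one, so little time can have passed.

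## 4 Conclusion

SPC's guarantee follows from a linear lower bound on its confidence bound, together with elementary tail estimates. Lemma 3.3 needs only that few observations are censored and that a count $h$ is shrunk by $O(\sqrt{h\log t})$, so it may apply to other procedures that cap runs. We have not optimized the exponent $1/36$. Appendix B shows that the failure probability cannot decay faster than polynomially.

## A Omitted Proofs

For a fixed configuration $i$, let $p(x)=\Pr(X_1>x)$. This function is nonincreasing and right-continuous, tends to $0$, and has integral $R(i)$ over $[0,\infty)$.

### A.1 Proof of Lemma 3.1

For integers $1\le h\le r$, put $u=\max\{r,m\}$ and $\gamma=\sqrt{9\ln u/(2h)}$. Let $x_{r,h}$ be the least $x\ge0$ with $rp(x)\le h/(1+\gamma)$. Call the pair $(r,h)$ *bad* if $\gamma\le1/2$ and $H_r(x_{r,h})\ge h$.

Suppose $L>R(i)$ in an iteration $s\ge m$. Then $b(M(x))>rp(x)$ for some $x$. Let $h=M(x)$. Since $b(h)>0$ and $u\le s$, (2) gives $\gamma\le\eta_h\le1/2$. Thus $rp(x)<h/(1+\gamma)$, so $x\ge x_{r,h}$. By (3), the pair $(r,h)$ is bad.

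By (1) with $\mu=h/(1+\gamma)$, a pair with $\gamma\le1/2$ is bad with probability at most

$$u^{-4.5/((1+\gamma)(2+\gamma))}\le u^{-6/5}.$$

For fixed $r$, all but $O(\log u)$ values of $h$ have $\gamma\le1/50$, and for those the left side is at most $u^{-13/6}$. The sum over $h\le r$ is therefore $O(u^{-7/6})$. Finally, $\sum_{r\ge1}\max\{r,m\}^{-7/6}=O(m^{-1/6})$. ∎

### A.2 Proof of Lemma 3.3

In both cases of its definition, $b(h)\ge h(1-2\eta_h)$. By (2) and the AM–GM inequality,

$$b(h)\ \ge\ h-2\sqrt{18h\ln t}\ \ge\ (1-\alpha)h-\frac{18\ln t}{\alpha},$$

which also holds for $h=0$. With (3) and (F2), this gives $b(M(x))\ge(1-\alpha)H_r(x)-O(\alpha^{-1}\log t)$. Integrate over $[0,\phi]$, using $b\ge0$ and $\int_0^\phi H_r(x)\,dx=\sum_{\ell\le r}\min\{X_\ell,\phi\}$. ∎

### A.3 Proof of Lemma 3.4

Let $\phi$ be the least $x$ with $p(x)\le\delta$, and let $\mu=R_\phi(i)=\int_0^\phi p(x)\,dx$. Then $\mu\ge\delta\phi$, and suboptimality gives $\mu>(1+\varepsilon)\mathrm{OPT}$.

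Let $K$ be a large absolute constant, and consider an integer $r$ with $K\cdot B(t,\varepsilon,\delta)\le r\le t$. The variables $\min\{X_\ell,\phi\}/\phi$ lie in $[0,1]$ and have mean at least $\delta$. By (1),

$$\sum_{\ell\le r}\min\{X_\ell,\phi\}\ge(1-\varepsilon/8)\,r\mu$$

except with probability at most $e^{-\varepsilon^2\delta r/128}\le t^{-3}$. So with probability at least $1-t^{-2}$, this holds for all such $r$. Whenever the tester's count is in this range, Lemma 3.3 with $\alpha=\varepsilon/8$ then gives

$$L\ \ge\ \Big(1-\frac\varepsilon4-O\Big(\frac{\log t}{\varepsilon\delta r}\Big)\Big)\mu\ \ge\ \Big(1-\frac\varepsilon2\Big)\mu\ >\ \mathrm{OPT}.\qquad∎$$

### A.4 Proof of Lemma 3.5

Let $s\le t$ be the last iteration in which $i$ is selected, and let $\theta$ be its timeout just before that step. The step costs at most $2\theta$. By (F1), (F3) and Lemma 3.3 with $\phi=\theta$ and $\alpha=1/2$, the time spent on $i$ is at most

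$$3\sum_{\ell\le r(s)}\min\{X_\ell,\theta\}+2\theta\ \le\ 6\,r(s)L(s)+O(\theta\log t).$$

If $\theta=\kappa_0$, take $s_i=s$. Otherwise $\theta$ received its value in a step that found the queue full. The tester's preceding step, say in iteration $u$, left the queue full. We show that

$$r(u)L(u)\ge2\theta\log(2u).\tag{4}$$

The lemma then holds with $s_i=s$ or $s_i=u$, whichever gives the larger bound.

Let $q$ be the capacity set in iteration $u$. Just before that iteration, at least $q-1\ge24$ instances were pending and the timeout was at least $\theta/4$. By (F1), at that moment $M(x)\ge q-1$ for all $x<\theta/8$.

We check that counts $h\ge q-1$ were not rounded to zero. Since $24\le h\le r(u)$, we have $k^++1\le\log r(u)\le\log u$. Using $25\ge36\ln2+0.04$ and $\ln(1+1/k^+)\ge1/(k^++1)$, we get

$$q\ \ge\ 25\log\big((k^++1)u\big)\ \ge\ 36\ln(k^+u)+\frac{36}{\log u}+0.04\log u\ \ge\ 36\ln(k^+u)+1.$$

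By (2), $\eta_h\le1/2$, and so $b(h)\ge\frac23h$. Therefore $r(u)L(u)\ge\frac23(q-1)\cdot\theta/8$. Since $q-1\ge24\log(2u)$, this proves (4). ∎

### A.5 Proof of Theorem 3.2

Let $T$ be the time taken by the first $t$ iterations, and let

$$W=|S|\cdot B(t,\varepsilon,\delta)+\sum_{i\notin S}B(t,\varepsilon_i,\delta_i)\ \ge\ n\log t.$$

Fix a power of two $m$, and put $t_1=(2m)^6$. We show that, with probability $1-O(m^{-1/6})$, every $t\in[m^6,t_1]$ whose output lies outside $S$ has $T=O(\mathrm{OPT}\cdot W)$. The theorem follows by taking $C$ above the implied constant and summing over the powers of two with $(2m)^6\ge t_0$. The theorem is vacuous for bounded $t_0$, so we may assume that $m$ exceeds a large absolute constant.

A tester that has never been selected has $L=0$. Hence $L(s)=0$ for all $s\le n$. If $n\ge t_1$, Lemma 3.5 already gives $T=O(n\kappa_0\log t)=O(\mathrm{OPT}\cdot W)$. So assume $n<t_1$. With probability $1-O(m^{-1/6})$, all of the following hold.

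- **(a)** $L(s)\le\mathrm{OPT}$ for all $s\ge m$. This follows from Lemma 3.1 for $i^*$, since $L(s)$ is the smallest confidence bound.
- **(b)** $\Lambda:=\max_{s\le m}L(s)$ is at most $m^2\,\mathrm{OPT}$. Up to iteration $m$, the confidence bound of $i^*$ is at most the sum of its first $m$ runtimes, so this follows from Markov's inequality.
- **(c)** If $i\notin S$ is selected in an iteration $s\le t_1$ with $L(s)\le\mathrm{OPT}$, then $r(s)=O(B(t_1,\varepsilon_i,\delta_i))$. This is Lemma 3.4, with a union bound over fewer than $t_1$ configurations.

The rest of the proof is deterministic. Fix $t\in[m^6,t_1]$, and note that $\log t_1\le2\log t$. Sum Lemma 3.5 over the selected configurations. Those with $s_i>m$ have $\log t\le6\log(2s_i)$. Those with $s_i\le m$ have $\sum_i r(s_i)\le m$, since each iteration activates at most one instance. By (a),

$$T=O\Big(\mathrm{OPT}\Big(n\log t+\sum_{i:\,s_i>m}r(s_i)\Big)+m\Lambda\log t\Big).\tag{5}$$

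*The first $m$ iterations are harmless.* Let the returned configuration $\hat\imath$ have $\hat r$ active instances, and let $\hat s\le t$ be the last iteration in which it was selected. We claim that

$$L(\hat s)\le\mathrm{OPT}\qquad\text{and}\qquad m\Lambda\log t=O\big(\mathrm{OPT}\,(\log t+\hat r)\big).\tag{6}$$

If $m\Lambda\le\mathrm{OPT}$, both parts are immediate, using (a).

Otherwise $\Lambda>0$, so $n<m$. Also $\mathrm{OPT}<m\Lambda\le m2^m\kappa_0$, because a confidence bound never exceeds its tester's timeout. By (5) and (b), $T=O(t\cdot\mathrm{OPT})\le2^{O(m)}\kappa_0$. An instance's timeout doubles with each retry, so each tester has run each instance $O(m)$ times. Counting iterations gives

$$m^6\le t\le n\,\hat r\cdot O(m),\qquad\text{so}\qquad\hat r=\Omega(m^4).$$

In particular $\hat s\ge\hat r>m$, so (a) gives the first part of (6). The second part follows from (b), since $m^3\log t=O(m^4)$.

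*Counting.* Suppose $\hat\imath\notin S$. By (6) and (c),

$$\hat r\le r(\hat s)+1=O\big(B(t,\varepsilon_{\hat\imath},\delta_{\hat\imath})\big),$$

which is both $O(W)$ and $O(B(t,\varepsilon,\delta))$. By (6), the last term of (5) is then $O(\mathrm{OPT}\cdot W)$. In the sum in (5), each $i\in S$ contributes $r(s_i)\le\hat r=O(B(t,\varepsilon,\delta))$. Each $i\notin S$ contributes $O(B(t,\varepsilon_i,\delta_i))$, by (a) and (c). Hence $T=O(\mathrm{OPT}\cdot W)$. ∎

## B Remarks on the Statement

Nothing in this appendix is needed for the proof.

**Other conventions.** The prose of Kleinberg et al. (2019) rounds $k$ up and has $50$ in place of $25$ in the capacity. This doubles both the upper bounds in (2) and the lower bound on $q$ in A.4, so the proof goes through with different constants. Their prose also describes the sample as the runtimes capped at the current timeout. Replacing each $Y_\ell$ by $\min\{X_\ell,\theta\}$, for the current $\theta$, preserves (F1)–(F3) and hence the proof.

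**The parameters $\varepsilon_i$ must be bounded.** Let $\kappa_0=1$, $\varepsilon=1$ and $\delta=1/2$. Give one configuration constant runtime $2$. Give the others constant runtime $2n+3$, which makes them $(n,1/2)$-suboptimal. If $\varepsilon_i=n$ were allowed, the time required by the theorem at $t=n$ would be $O(\log n)$.

However, $L(s)=0$ for $s\le n$, so by the argument for (4) no timeout increases in these iterations. The first $n$ iterations thus take time $n$, every run times out, and nothing reveals which configuration is the fast one.

**The failure probability is at best polynomially small.** Let $\kappa_0=1$. Let $i^*$ take time $1$ with probability $0.9$ and time $11$ otherwise, so that $\mathrm{OPT}=2$. Let a second configuration always take time $5$, which makes it $(1,1/2)$-suboptimal.

For a large constant $K$, the first $\lceil K\log t\rceil$ runtimes of $i^*$ all equal $11$ with probability $t^{-O(1)}$. In that event, Lemma 3.3 with $\phi=11$ and $\alpha=1/4$ shows that the confidence bound of $i^*$ exceeds $5$ once these instances are active. It is then not selected again up to iteration $t$. Each tester runs each instance at most five times, so for large $t$ the suboptimal configuration is returned, although the time spent is at least $t$.
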